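# Exploration Does Not Reduce to Planning in Kernelized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regret minimization in the episodic kernelized Markov decision processes (MDPs) of Chowdhury and Gopalan, and ask whether the frequentist guarantee of their GP-UCRL algorithm can be obtained from an approximate planner for single MDPs. We show that it cannot. We construct MDPs with state dimension $m$ and episode length $H$ on which GP-UCRL has regret $\tilde O(m\sqrt T)$. On these MDPs, every learner that queries a planner and the kernels at most $m^{cH}$ times has linear regret for $m^{cH}$ steps, where $c>0$ is an absolute constant. This holds even if the learner plans in MDPs of its own design. A regret bound of order $(m\ln T)^{H/2}\sqrt T$ shows that an exponential of this form is the true price. In contrast, one call per episode to a *robust* planner recovers the guarantee of GP-UCRL. For polynomial kernels, efficient learning is possible with a $\Sigma_3^p$ oracle, and impossible with a $\Sigma_2^p$ oracle unless the polynomial hierarchy collapses.

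## 1 INTRODUCTION

Model-based reinforcement learning (RL) usually separates two tasks. A statistical procedure turns past observations into an MDP, and a planner computes a good policy for that MDP. Exploration is arranged by changing the MDP handed to the planner: one samples it from a posterior, adds a bonus to its rewards, or gives the agent extra controls that bend the dynamics within a confidence set.

Chowdhury and Gopalan (2019), henceforth CG, study MDPs whose mean reward and mean transition functions lie in reproducing kernel Hilbert spaces (RKHSs). Their posterior sampling algorithm, PSRL, plans in one MDP per episode, but has only a Bayesian guarantee. Their optimistic algorithm, GP-UCRL, has a frequentist guarantee, but optimizes over a whole family of MDPs. They leave open whether this optimization can be built from an approximate planner for single MDPs, and whether PSRL has a frequentist bound.

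This paper answers both questions in the negative, by a lower bound that covers all of the exploration methods above. The obstacle is one line of GP-UCRL, which discards every model whose future value function is not Lipschitz. A planner can find a state at which a model fails this test. It cannot find the one model that fails nowhere.

### Overview of Main Results

**Result 1 (Planning is not enough, informal).** *There are kernelized MDPs on which GP-UCRL has regret $\tilde O(m\sqrt T)$, but on which a planner-based learner needs $m^{\Omega(H)}$ queries or $m^{\Omega(H)}$ episodes to earn more than one percent of the optimal value.*

**Result 2 (What is enough, informal).** *With polynomially many queries, an ordinary planner attains the bound of GP-UCRL up to a factor $(m\ln T)^{O(H)}$. A robust planner attains it with no extra factor.*

**Result 3 (Polynomial kernels, informal).** *For a standard polynomial kernel of fixed degree, efficient learning needs exactly the third level of the polynomial hierarchy, unless the hierarchy collapses.*

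**Related Work.** The Lipschitz assumption of CG is due to Osband and Van Roy (2014). Later analyses of kernelized dynamics assume Gaussian noise (Kakade et al., 2020; Fan and Ming, 2021; Flynn et al., 2026), or Lipschitz dynamics and policies (Curi et al., 2020). With Gaussian noise, planning with a reward bonus does suffice for exploration (Song and Sun, 2021; Sukhija et al., 2025). Result 1 shows that this fails under the assumptions of CG.

The closest hardness results concern other models. Dann et al. (2018) show that one particular optimistic algorithm is NP-hard to implement. Kane et al. (2022, 2023) reduce satisfiability to RL with linear optimal value functions, a problem that is statistically easy (Du et al., 2021). Golowich et al. (2024) and Rohatgi and Foster (2025) separate RL from regression oracles under cryptographic assumptions. These results rest on problems in NP, so they do not apply to a learner that can perform NP search, as a general planner can. Our lower bounds apply to such learners.

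Our construction hides the reward by multiplying inner products of nearly orthogonal vectors, an idea of Weisz et al. (2021). The quadratic variant in Appendix D follows Weisz et al. (2022). The view of planning as a game against nature is due to Papadimitriou (1985). The weakness of such games against universal statements is the idea of Fortnow and Sipser (1988). We add two ingredients: transition noise that supplies counterexamples, and a resampling argument that handles adaptive planner calls. Algorithm 1 combines robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005) with a Lipschitz envelope like that of Domingues et al. (2021).

## 2 PROBLEM STATEMENT

The MDP has a state space $\mathcal S\subset\mathbb R^m$ of finite diameter $D$, an action space $\mathcal A\subset\mathbb R^n$, and episodes of $H\ge2$ periods. Playing the pair $z=(s,a)$ yields a reward $\bar R(z)+\epsilon_R$ and a next state $\bar P(z)+\epsilon_P$, whose law is $P(z)$. The optimal value functions are $V_h^\star$ and $Q_h^\star$, with $V_{H+1}^\star=0$. The mean of a distribution $\phi$ is $\bar\phi$, and vector norms are Euclidean. We use the assumptions of CG, with all constants known.

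**Assumption (A1).** For all distributions $\phi_1,\phi_2$ on $\mathcal S$ and all $h\ge2$,
$$|\mathbb E_{\phi_1}V_h^\star-\mathbb E_{\phi_2}V_h^\star|\le L\|\bar\phi_1-\bar\phi_2\|.$$
Under (A1), the map $\bar\phi\mapsto\mathbb E_\phi V_h^\star$ is well defined, affine and $L$-Lipschitz on the convex hull of $\mathcal S$. So (A1) holds exactly when each $V_h^\star$, $h\ge2$, extends to an affine function on $\mathbb R^m$ with gradient norm at most $L$. Osband and Van Roy require the inequality only on a subfamily of distributions. Our lower bounds use the strongest form, and so cover theirs too.

**Assumption (A2).** $\bar R$ has RKHS norm at most $B_R$ for a kernel $k_R$ on $\mathcal S\times\mathcal A$. The function $(z,i)\mapsto\bar P(z)_i$ has RKHS norm at most $B_P$ for a kernel $k_P$. Both kernels are at most $1$ on the diagonal.

**Assumption (A3).** Given the past, $\epsilon_R$ is $\sigma_R$-sub-Gaussian, and the components of $\epsilon_P$ are independent and $\sigma_P$-sub-Gaussian. The noise laws are otherwise unknown and may depend on $z$. CG also normalize the covariance of $\epsilon_P$ to the identity. Their proofs do not use this, and we return to it at the end of Appendix B.

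**Regret.** Let $z_{l,h}=(s_{l,h},a_{l,h})$ be the pair played in period $h$ of episode $l$. The expected regret after $\tau$ episodes, or $T=\tau H$ steps, is
$$\mathrm{Reg}(T)=\mathbb E\sum_{l=1}^\tau\Big[V_1^\star(s_{l,1})-\sum_{h=1}^H\bar R(z_{l,h})\Big].$$

**Planners.** The learner accesses the kernels by evaluating them. A *planning problem* is any finite-horizon MDP with a fixed initial state and total reward in $[0,1]$. The learner chooses its state space, action space and horizon. Its rewards and transitions are drawn by an arbitrary randomized procedure, which may evaluate the kernels but may not call the planner. Its *size* bounds the number of kernel evaluations along a trajectory. The bounds on reward and size must hold whatever values the kernels return.

An *$\varepsilon$-planner* maps each planning problem to an $\varepsilon$-optimal policy and a number within $\varepsilon$ of the optimal value.

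**Definition 1.** A learner is *planner-based with budget $q$* if it

- makes at most $q$ direct kernel evaluations;
- submits at most $q$ problems, each of size at most $q$, to a $(1/q)$-planner;
- reads at most $q$ bits from the answers, each bit being any function of the answers that it chooses.

The learner may be randomized, may adapt within episodes, and has unlimited computation. It may also replan from each state that it visits, at the cost of one call.

## 3 ALGORITHMS

### 3.1 Representing Uncertainty

Let $\mu_{R,l},\mu_{P,l}$ and $\sigma_{R,l},\sigma_{P,l}$ be the Gaussian process posterior means and standard deviations after $l$ episodes, with regularizers $H$ and $mH$. Let $\gamma_t(R)$ and $\gamma_t(P)$ be the corresponding maximum information gains. Put
$$\beta_R=B_R+\sigma_R\sqrt{\tfrac{2(\ln 3T+\gamma_T(R))}{H}},\qquad \beta_P=B_P+\sigma_P\sqrt{\tfrac{2(\ln 3T+\gamma_{mT}(P))}{mH}},$$
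$$b_l(z)=\beta_R\sigma_{R,l-1}(z)+L\beta_P\|\sigma_{P,l-1}(z)\|,$$
$$\Psi=\beta_R\sqrt{2eH\gamma_T(R)}+L\beta_P\sqrt{2emH\gamma_{mT}(P)}.$$

We use two results of CG, valid for any learner. By their Lemma 10, with probability at least $1-1/T$, for all $l$ and $z$,
$$|\bar R(z)-\mu_{R,l-1}(z)|+L\|\bar P(z)-\mu_{P,l-1}(z)\|\le b_l(z).\tag{1}$$
By the variance bounds in the proof of their Lemma 11, always
$$\sum_{l,h}b_l(z_{l,h})^2\le\Psi^2.\tag{2}$$
In this notation, their Theorem 1 bounds the regret of GP-UCRL, with probability at least $1-1/T$, by
$$2\Psi\sqrt T+(LD+2B_RH)\sqrt{2T\ln 3T}.\tag{3}$$
On infinite spaces we assume that the maxima below are attained and that the resulting functions are measurable.

### 3.2 Robust-UCRL Algorithm

The first algorithm is optimistic about rewards and pessimistic about the next state.

> **Algorithm 1 (Robust-UCRL).** In episode $l$, set $\hat V_{H+1}=0$. For $h=H,\dots,1$, set
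> $$\hat Q_h(z)=\mu_{R,l-1}(z)+b_l(z)+\inf_{\phi}\Big\{\mathbb E_\phi\hat V_{h+1}+L\|\bar\phi-\mu_{P,l-1}(z)\|\Big\},$$
> where $\phi$ ranges over distributions on $\mathcal S$, and set $\hat V_h(s)=\max_a\hat Q_h(s,a)$. Act greedily with respect to $\hat Q$.

This is one robust planning problem, in which an adversary chooses the next-state law and pays for moving its mean.

### 3.3 Stepwise-UCRL Algorithm

The second algorithm only ever maximizes over a single action. Fix $s_0\in\mathcal S$ and put
$$C=2(B_RH+LD),\qquad \kappa=\sqrt{12m\ln T},$$
$$E_{H+1}=0,\qquad E_h=2\Psi+C+3\kappa E_{h+1}.$$

> **Algorithm 2 (Stepwise-UCRL).** In episode $l$, for $2\le h\le H$, let $\mathcal F_{l,h}$ be the set of affine functions $f$ with
> $$\|\nabla f\|\le L,\qquad |f(s_0)|\le B_RH,\qquad \sum_{i<l}\big(f(s_{i,h})-\hat v_{i,h}\big)^2\le E_h^2 .$$
> Let $W_{l,h}=\max_{f\in\mathcal F_{l,h}}f$, or $0$ if the set is empty, and let $W_{l,H+1}=0$. Let $\hat Q_{l,h}(z)$ be
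> $$\mu_{R,l-1}(z)+b_l(z)+W_{l,h+1}(\mu_{P,l-1}(z)),$$
> clipped to $[-B_RH,B_RH]$. In period $h$, play an action that maximizes $\hat Q_{l,h}(s_{l,h},\cdot)$ to within $C/\sqrt\tau$. Record $\hat v_{l,h}=\hat Q_{l,h}(z_{l,h})$.

Each maximization is a planning problem of horizon one. For finite $\mathcal A$, Algorithm 2 is therefore planner-based with budget $O(m^2T^2+T\ln|\mathcal A|)$.

## 4 MAIN RESULTS

Complete proofs are given in the appendices.

### 4.1 Lower Bound for Planner-Based Learners

**Theorem 1 (Planning is not enough).** *Let $H\ge5$, let $p\ge16H^2$ be prime, and let $q=\lfloor p^{H/5}\rfloor$. There is a finite family of MDPs, with a common compact convex state space of dimension $m\le Hp^2$ and a common finite action space, such that:*

*(a) Every member satisfies (A1)–(A3) with $B_R=B_P=\sigma_R=\sigma_P=1$ and $L=\sqrt H$. The kernel $k_R$ is linear, $k_P$ has rank one, and the optimal value of an episode is $1$.*

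*(b) For every $T=\tau H\le q$ and every planner-based learner with budget $q$, there are a member of the family and a $(1/q)$-planner for it under which*
$$\mathrm{Reg}(T)\ge0.99\,\tau .$$

**Interpretation of the bound.** Since $m\le p^{5/2}$, we have $p^{H/5}\ge m^{H/13}$. On this family $\gamma_T(R)=O(m\ln T)$ and $\gamma_{mT}(P)=O(\ln T)$, so the bound (3) is $O(m\sqrt T\ln T)$.

CG state their headline results for $H=O(\ln T)$. Take $H\asymp\ln T$ and $p\le32H^2$. Then GP-UCRL has regret $\sqrt T\,\mathrm{polylog}\,T$, while every planner-based learner with budget polynomial in $T$ has regret $\Omega(T/\ln T)$.

On this family, each of the following methods is planner-based with polynomial budget when it is run with an approximate planner.

- PSRL with Gaussian process posteriors, with any variance inflation and polynomially many samples.
- Planning in the estimated model with a bonus computed from the posterior variances.
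- Planning with the hallucinated controls of Curi et al. (2020).
- GP-UCRL without its Lipschitz test. Here the first action of the planning problem selects the model.

There is no conflict with the Bayesian bound of CG. For a given kernel, a prior supported on our instances already identifies the optimal action.

**Proof Sketch for Theorem 1.** Actions are keys $x$, each with a unit vector $u_x$. The state carries a vector, and playing $x$ projects it onto $u_x$. The final reward is the inner product of this vector with $u_{x_\star}$, for a secret key $x_\star$. Changing keys shrinks the vector, so a visible reward requires repeating a key.

For each wrong key $x$ there is one noise pattern $y_x$ that closes a gate and prevents the repetition. The noise produces this pattern whenever $x$ is played. The key $x_\star$ is the only one without such a pattern. Giving it one would barely change the value of any planning problem that the learner can pose. So the planner can answer as though every key were wrong.

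### 4.2 Regret Bounds for the Two Algorithms

**Theorem 2 (Ordinary planning).** *Under (A1)–(A3), Stepwise-UCRL satisfies*
$$\mathrm{Reg}(T)\le2(2\Psi+C)(108\,m\ln T)^{(H-1)/2}\sqrt\tau+4B_RH.$$

In the range of Theorem 1, the worst-case price of a polynomial budget is therefore a factor $m^{\Theta(H)}$ in front of $\sqrt T$.

**Theorem 3 (Robust planning).** *Under (A1)–(A3), Robust-UCRL satisfies*
$$\mathrm{Reg}(T)\le2\Psi\sqrt T+2B_R.$$
*The same holds if (A1) is assumed only on a known family of distributions containing every $P(z)$, and the infimum in Algorithm 1 is taken over that family.*

### 4.3 Polynomial Kernels

Theorem 1 hides information in the kernel. The obstacle persists for an explicit standard kernel. Call an instance *polynomial of size $\nu$* if it satisfies (A1)–(A3) and the following conditions.

- $\mathcal S\subset[-1,1]^m$ and $\mathcal A\subset[-1,1]^n$ are finite sets of rational points, given by membership circuits of size at most $\nu$.
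- The parameters $m,n,H,L,B_R,B_P,\sigma_R,\sigma_P$ are integers of size at most $\nu$.
- The kernels are
$$k_R(z,z')=\Big(\frac{1+\langle z,z'\rangle}{1+m+n}\Big)^{11},\qquad k_P((z,i),(z',i'))=k_R(z,z')\,\mathbb 1\{i=i'\}.$$

A learner is *efficient* if, given these data and $T$, it runs in randomized time $\mathrm{poly}(\nu,T)$ and has $\mathrm{Reg}(T)\le\mathrm{poly}(\nu)\,T^{1-c}$ for a constant $c>0$.

**Theorem 4 (Position in the polynomial hierarchy).**

*(a) If an efficient learner with a $\Sigma_2^p$ oracle exists, then $\Sigma_3^p\subseteq\mathrm{BPP}^{\Sigma_2^p}$, and the polynomial hierarchy collapses.*

*(b) There is an efficient learner with a $\Sigma_3^p$ oracle, with regret $\mathrm{poly}(\nu)\sqrt T\ln T$.*

Part (a) covers every subroutine that reduces to NP search. Examples are empirical risk minimization over circuits and trajectory optimization in deterministic models.

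## 5 DISCUSSION

Under the assumptions of CG, polynomial regret can be obtained from a robust planner, but not from polynomially many queries to an ordinary approximate planner.

The lower bounds have limits. They use exponentially many actions and an unknown noise law that depends on the action, so they say nothing about known or Gaussian noise. In Theorem 4(a), the noise law itself encodes solutions to hard problems. Theorem 1 needs the planner to be approximate, since exact values would count the wrong keys in any set and reveal $x_\star$ by binary search. It also excludes planner calls nested inside planning problems, which can simulate an adversary. Finally, the exponents in Theorems 1 and 2 agree only up to a constant factor.

A natural next question is how much knowledge of the noise law makes ordinary planning sufficient.

# Appendices

## A PRELIMINARIES: GATED MDPs

Let $X$ be a finite set of keys and let $0<\rho<1$. Let $(u_x)_{x\in X}$ be unit vectors in $\mathbb R^d$ satisfying
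$$0\le\langle u_x,u_{x'}\rangle\le\rho\quad\text{for }x\ne x',\tag{4}$$
$$\langle u_x,u_{x'}\rangle\langle u_{x'},u_{x''}\rangle\le\langle u_x,u_{x''}\rangle\quad\text{for all }x,x',x''.\tag{5}$$
Let $K$ be the convex hull of $0$ and the vectors $u_x$. A *gated MDP* is specified by three further objects:

- a gate $G:X\times\{0,1\}^k\times J\to[0,1]$, where $J$ is a finite set;
- a table $Y=(y_x)_{x\in X}$ of strings in $\{0,1\}^k$;
- a vector $\theta\in\mathbb R^d$ with $\|\theta\|\le1$.

**States and actions.** A state is
$$s=(c,v^2,\dots,v^H,w)\in[0,1]\times K^{H-1}\times[-1,1]^k.$$
Let $y(w)\in\{0,1\}^k$ indicate the nonzero coordinates of $w$. Every episode starts at $(1,0,\dots,0)$. An action is a pair $(x,j)\in X\times J$.

**Transitions.** The next state is given by
$$c'=0,\qquad v'^{\,2}=c\,u_x,\qquad v'^{\,t+1}=G(x,y(w),j)\,\langle v^t,u_x\rangle\,u_x\quad(2\le t<H),$$
and $w'_i=\pm y_x(i)$ with independent fair signs. Thus $y(w')=y_x$, while $w'$ has mean zero. The new blocks lie in $K$ because $\langle v,u_x\rangle\in[0,1]$ for $v\in K$.

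**Rewards.** The reward is $\langle\theta,v^H\rangle$ plus standard Gaussian noise. So (A3) holds with $\sigma_R=\sigma_P=1$.

A key $x$ is *open* if for every $y$ there is a $j$ with $G(x,y,j)=1$. It is *blocked* if $G(x,y_x,j)\le\rho$ for every $j$.

**Lemma 1 (An open key makes the value linear).** *Let $x_\star$ be open and $\theta=u_{x_\star}$. Then*
$$V_h^\star(s)=\sum_{t=h}^H\langle\theta,v^t\rangle\qquad(2\le h\le H).$$
*Hence (A1) holds with $L=\sqrt H$. The optimal value of an episode is $1$.*

*Proof.* The formula holds for $h=H$. If it holds for $h+1$, where $2\le h<H$, then
$$Q_h^\star(s,(x,j))=\langle\theta,v^H\rangle+G(x,y(w),j)\sum_{t=h}^{H-1}\langle v^t,u_x\rangle\langle u_x,\theta\rangle .$$
By (4), (5) and linearity in $v$, we have $0\le\langle v,u_x\rangle\langle u_x,\theta\rangle\le\langle v,\theta\rangle$ for all $v\in K$. This bounds $Q_h^\star$ by the claimed value. Equality holds for $x=x_\star$ and a $j$ that makes the gate equal to $1$. Finally, at the initial state $Q_1^\star=\langle\theta,u_x\rangle$, whose maximum is $1$. ∎

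**Lemma 2 (Blocked keys hide the reward).** *In every episode, the first $H-1$ mean rewards are zero and the last is at most $1$. If all keys played before period $H$ are blocked, the last has absolute value at most $\rho^{H-2}$.*

*Proof.* Let $(x_h,j_h)$ be the action in period $h$. In period $h\ge2$ we have $c=0$, and the only block that can be nonzero is $v^h=\lambda_hu_{x_{h-1}}$. Here $\lambda_2=1$ and
$$\lambda_{h+1}=\lambda_h\,G(x_h,y_{x_{h-1}},j_h)\,\langle u_{x_{h-1}},u_{x_h}\rangle .$$
Both factors lie in $[0,1]$. If $x_h\ne x_{h-1}$, the inner product is at most $\rho$. If $x_h=x_{h-1}$ is blocked, the gate is at most $\rho$. ∎

## B ANALYSIS OF PLANNER-BASED LEARNERS

### B.1 The Family: Proof of Theorem 1(a)

Let $X$ be the set of polynomials of degree less than $2H$ over $\mathbb F_p$, identified with their coefficient vectors. Put $N=|X|=p^{2H}$ and $\rho=p^{-1/2}$.

Let $e_x\in\mathbb R^{p^2}$ be the indicator of the graph of $x$, divided by $\sqrt p$. Distinct polynomials agree at fewer than $2H$ points, so $0\le\langle e_x,e_{x'}\rangle\le2H/p\le\rho/2$. Define
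$$u_x=\big(\sqrt{\rho/2},\ \sqrt{1-\rho/2}\;e_x\big).$$
Inner products of distinct vectors lie in $[\rho/2,\rho]$, which gives (4). Condition (5) is immediate when two of the keys coincide, and otherwise follows from $\rho^2\le\rho/2$.

Take $k=p$. Then $2^k\ge N$ and $m=1+(H-1)(p^2+1)+p\le Hp^2$. Let $J$ be a single point, which we omit. For a table $Y$ and a key $x_\star$, define
$$G_Y(x,y)=\mathbb 1\{y\ne y_x\},\qquad G_{Y,x_\star}(x,y)=\mathbb 1\{y\ne y_x\text{ or }x=x_\star\}.$$
These gates differ only at the entry $(x_\star,y_{x_\star})$. Under $G_Y$ every key is blocked. Under $G_{Y,x_\star}$ the key $x_\star$ is open and all others are blocked.

The member $(Y,x_\star)$ of the family has gate $G_{Y,x_\star}$, table $Y$ and $\theta=u_{x_\star}$. Its kernels are
$$k_R(z,\tilde z)=\langle v^H,\tilde v^H\rangle,\qquad k_P((z,i),(\tilde z,i'))=\bar P(z)_i\,\bar P(\tilde z)_{i'} .$$
Assumption (A2) holds with $B_R=B_P=1$, and Lemma 1 gives the rest of part (a). ∎

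A kernel evaluation reads at most two entries of the gate, at the keys that appear in its arguments.

### B.2 Opening One Key Barely Helps a Planner

For a planning problem $\Pi$, let $\mathrm{val}_\Pi(\pi;G)$ be the value of a policy $\pi$ when the kernels are computed from the gate $G$. Let $F_\Pi(G)=\sup_\pi\mathrm{val}_\Pi(\pi;G)$. Running $\pi$ under two gates with the same randomness shows that
$$|\mathrm{val}_\Pi(\pi;G)-\mathrm{val}_\Pi(\pi;G')|\le\Pr[\text{the run under }G\text{ reads an entry where }G\ne G'].\tag{6}$$

The learner's problem may depend on $Y$ through earlier answers. Even a short checksum of $Y$ determines $y_{x_\star}$ from the other strings, so we cannot treat $y_{x_\star}$ as fresh. We resample many strings at once instead.

**Lemma 3 (Stability with advice).** *Let $Y$ and $x_\star$ be independent and uniform. Let $Z=Z(Y)$ take at most $2^\ell$ values. Let $\Pi$ be a function of $Z$, and suppose it reads at most $r$ gate entries per trajectory. Then*
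$$\mathbb E\big[F_\Pi(G_{Y,x_\star})-F_\Pi(G_Y)\big]\le\frac{3r+\ell}{\sqrt N}.$$

*Proof.* Let $I$ consist of $x_\star$ and $\sqrt N-1$ other keys chosen uniformly. Then $I$ is independent of $Y$, and $x_\star$ is uniform in $I$. Write $Y_{-I}$ for the strings indexed outside $I$.

Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal G=(I,x_\star,Z,Y_{-I})$. Then $Z(Y')=Z(Y)$, so both tables give the same problem $\Pi$. Also $Y'$ is uniform and independent of $(I,x_\star)$. Therefore
$$\mathbb E F_\Pi(G_{Y,x_\star})=\mathbb E F_\Pi(G_{Y',x_\star}).$$

Fix $\eta>0$. Choose an $\eta$-optimal policy $\pi'$ for $G_{Y',x_\star}$ as a function of $(Y',x_\star)$. Run it under that gate with fresh randomness, and let $\mathcal R$ be the set of entries read. The gates $G_{Y',x_\star}$ and $G_Y$ can differ in only two kinds of places.

*Entries with a key in $I\setminus\{x_\star\}$.* Given $x_\star$, the set $\mathcal R$ is independent of $I$. So it contains such an entry with probability at most
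$$r\,\frac{\sqrt N-1}{N-1}\le\frac r{\sqrt N}.$$

*The entry $(x_\star,y_{x_\star})$.* Let $\lambda$ be the law of $y_{x_\star}$ given $\mathcal G$, and let $U$ be uniform on $\{0,1\}^k$. The strings of $Y$ are independent, so for each fixed $I$ the mutual informations satisfy
$$\sum_{x\in I}\mathrm I(y_x;Z\mid Y_{-I})\le\mathrm I(Y_I;Z\mid Y_{-I})\le\ell .$$
Averaging over $x_\star\in I$ gives $\mathbb E\,\mathrm{KL}(\lambda\|U)\le\ell/\sqrt N$. For any set $B$ of at most $r$ strings, the Donsker–Varadhan inequality gives
$$\lambda(B)\le\mathrm{KL}(\lambda\|U)+\ln\mathbb E_Ue^{\mathbb 1_B}\le\mathrm{KL}(\lambda\|U)+\frac{2r}N.$$
Given $\mathcal G$, the set $\mathcal R$ is independent of $y_{x_\star}$. So this entry is read with probability at most $\ell/\sqrt N+2r/N$.

Combining the two cases with (6),
$$\mathbb EF_\Pi(G_Y)\ge\mathbb E\,\mathrm{val}_\Pi(\pi';G_Y)\ge\mathbb EF_\Pi(G_{Y',x_\star})-\eta-\frac{3r+\ell}{\sqrt N}.$$
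Now let $\eta\to0$. ∎

### B.3 Regret Analysis: Proof of Theorem 1(b)

**The planner.** For each $\Pi$ and $Y$, fix a policy $\pi_{\Pi,Y}$ that is $(1/N)$-optimal under $G_Y$. Call $(\pi_{\Pi,Y},F_\Pi(G_Y))$ the *default answer*. The planner for the member $(Y,x_\star)$ returns the default answer whenever it is valid to accuracy $1/q$ under $G_{Y,x_\star}$. Otherwise it returns any valid answer. This is a $(1/q)$-planner.

**Three experiments.** Draw $Y$ and $x_\star$ independently and uniformly. Run the learner in each of the following experiments, all with noise table $Y$.

| Experiment | Gate | $\theta$ | Answers |
|---|---|---|---|
| Real | $G_{Y,x_\star}$ | $u_{x_\star}$ | the planner above |
| Hybrid | $G_Y$ | $u_{x_\star}$ | default |
| Null | $G_Y$ | $0$ | default |

Let $\mathcal B_1$ be the event that the learner plays $x_\star$ or uses it in a direct kernel evaluation. Let $\mathcal B_2$ be the event that it submits a problem whose default answer is invalid under $G_{Y,x_\star}$. Put $\mathcal B=\mathcal B_1\cup\mathcal B_2$.

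With shared randomness, the real and hybrid runs coincide until $\mathcal B$ occurs. So $\mathcal B$ has the same probability in both.

The hybrid and null experiments differ only in their mean rewards. By Lemma 2 and the chain rule, their Kullback–Leibler divergence is at most $\tau\rho^{2(H-2)}/2$. Pinsker's inequality gives
$$\Pr\nolimits_{\rm real}(\mathcal B)\le\Pr\nolimits_{\rm null}(\mathcal B)+\tfrac12\sqrt\tau\,\rho^{H-2}.\tag{7}$$

**The event $\mathcal B_1$.** In the null experiment, $x_\star$ is independent of $Y$ and the run together. At most $T+2q$ keys are played or evaluated, so $\Pr_{\rm null}(\mathcal B_1)\le3q/N$.

**The event $\mathcal B_2$.** Condition on the learner's coins, the Gaussian noises and the signs. The learner's view in the null experiment then depends on $Y$ only through

- the $q$ bits that it reads;
- two gate entries per direct kernel evaluation;
- one gate entry and one string $y_x$ per time step.

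So its view $Z$ takes at most $2^\ell$ values, where $\ell=3q+(p+1)T\le(p+4)q$.

Let $\Pi$ be the $i$-th problem submitted, or a trivial problem if there is none. It is a function of $Z$ and reads at most $r=2q$ entries per trajectory. Write $\pi=\pi_{\Pi,Y}$. Let $\alpha$ be the probability that the run of $\pi$ under $G_Y$ reads an entry with key $x_\star$. By independence, $\mathbb E\alpha\le r/N$. Put
$$\Delta=F_\Pi(G_{Y,x_\star})-\mathrm{val}_\Pi(\pi;G_{Y,x_\star})\ge0 .$$
By (6) and the choice of $\pi$,
$$|\mathrm{val}_\Pi(\pi;G_{Y,x_\star})-F_\Pi(G_Y)|\le\alpha+1/N.$$
This has two consequences. First, the default answer is valid whenever $\Delta+\alpha+1/N\le1/q$. Second, by Lemma 3,
$$\mathbb E[\Delta+\alpha+1/N]\le\frac{3r+\ell}{\sqrt N}+\frac{2(r+1)}N\le\frac{7r+\ell}{\sqrt N}\le\frac{(p+18)q}{p^H}.$$
Markov's inequality and a union bound over the $q$ problems give
$$\Pr\nolimits_{\rm null}(\mathcal B_2)\le(p+18)\,q^3p^{-H}.$$

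**Conclusion.** We have $\tau\le q\le p^{H/5}$, $H\ge5$ and $p\ge400$. So (7) yields
$$\Pr\nolimits_{\rm real}(\mathcal B)\le\frac3{p^9}+\frac{p+18}{p^2}+\frac1{2p}\le\frac2p .$$
Outside $\mathcal B$, all keys played are blocked. By Lemma 2, the expected total reward is at most $\tau(2/p+p^{-3/2})\le0.01\tau$. So the regret, averaged over $(Y,x_\star)$, is at least $0.99\tau$. Some member attains this bound. ∎

***Remark (identity covariance).*** The normalization of CG can be met by rescaling. The proof of Lemma 1 only needs the blocks to lie in the convex cone
$$\{v:\ 0\le\langle v,u_x\rangle\langle u_x,u_{x'}\rangle\le\langle v,u_{x'}\rangle\ \text{ for all }x,x'\}.$$
This cone contains a ball around the first coordinate vector $e$, because $\langle e,u_x\rangle$ is a positive constant and $\rho<1$.

After enlarging $\mathcal S$, we may therefore add to each block a tiny multiple of $e$, together with independent signs of a still smaller size $\eta$. We also add $\eta\pm\eta$ to $c$, and encode each bit of $y_x$ by one of two centered laws of variance $\eta^2$ with disjoint finite supports. The values stay affine, and the mean rewards move arbitrarily little. Dividing the states by $\eta$ gives identity covariance. The products $LB_P$, $L\sigma_P$ and $LD$ that enter (3) grow by at most constant factors.

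## C ANALYSIS OF THE ALGORITHMS

### C.1 Stepwise-UCRL: Proof of Theorem 2

Extend each $V_h^\star$, $h\ge2$, affinely as in Section 2. Then $Q_h^\star(z)=\bar R(z)+V_{h+1}^\star(\bar P(z))$. Put
$$\psi(s)=\tfrac1{\sqrt2}\big(1,(s-s_0)/D\big),\qquad \Lambda_{l,h}=I+\sum_{i<l}\psi(s_{i,h})\psi(s_{i,h})^\top .$$
We have $\|\psi\|\le1$ on $\mathcal S$. Every affine $f$ with $\|\nabla f\|\le L$ and $|f(s_0)|\le B_RH$ equals $\langle\theta_f,\psi\rangle$ for some $\|\theta_f\|\le C$.

**Step 1: the widths are square-summable.** Let
$$g_{l,h}=\|\psi(\bar P(z_{l,h}))\|_{\Lambda_{l,h+1}^{-1}},\qquad \xi_{l,h}=\|\psi(s_{l,h+1})\|^2_{\Lambda_{l,h+1}^{-1}}\in[0,1].$$
By Jensen's inequality, $g_{l,h}^2$ is at most the conditional mean $\bar\xi_{l,h}$ of $\xi_{l,h}$ given the past. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_l\xi_{l,h}\le2(m+1)\ln(1+\tau)$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp\sum_l(\bar\xi_{l,h}/2-\xi_{l,h})\le1$. By Markov's inequality and a union bound, with probability at least $1-1/T$, for all $h$,
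$$\sum_lg_{l,h}^2\le4(m+1)\ln(1+\tau)+2\ln(HT)\le\kappa^2 .$$
Assume this event and (1). Define $\delta_{l,h}=2b_l(z_{l,h})+3E_{h+1}g_{l,h}+C/\sqrt\tau$. By (2) and the triangle inequality,
$$\sum_l\delta_{l,h}^2\le E_h^2 .\tag{8}$$

**Step 2: the true value stays feasible.** We show by induction on $l$ that $V_h^\star\in\mathcal F_{l,h}$ for all $2\le h\le H$. This is clear for $l=1$. Suppose it holds up to episode $l$. For $f\in\mathcal F_{l,h}$,
$$\|\theta_f-\theta_{V_h^\star}\|_{\Lambda_{l,h}}^2\le4C^2+4E_h^2\le9E_h^2 .$$
Hence $0\le W_{l,h}-V_h^\star\le3E_h\|\psi\|_{\Lambda_{l,h}^{-1}}$, and this is trivially true for $h=H+1$ as well. The function $W_{l,h+1}$ is $L$-Lipschitz, so (1) gives
$$0\le\hat Q_{l,h}(z)-Q_h^\star(z)\le2b_l(z)+3E_{h+1}\|\psi(\bar P(z))\|_{\Lambda_{l,h+1}^{-1}}.$$
Clipping preserves these inequalities because $|Q_h^\star|\le B_RH$. By the choice of action,
$$|\hat v_{l,h}-V_h^\star(s_{l,h})|\le\delta_{l,h},\qquad V_h^\star(s_{l,h})-Q_h^\star(z_{l,h})\le\delta_{l,h}.$$
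The first inequality, for all episodes up to $l$, and (8) give $V_h^\star\in\mathcal F_{l+1,h}$.

**Step 3: summing.** By telescoping, $\mathrm{Reg}(T)=\mathbb E\sum_{l,h}[V_h^\star(s_{l,h})-Q_h^\star(z_{l,h})]$. On the two events above, the sum is at most
$$\sqrt\tau\sum_hE_h\le2(2\Psi+C)(3\kappa)^{H-1}\sqrt\tau,$$
where we used $3\kappa\ge8$. The events fail with probability at most $2/T$, and the sum never exceeds $2B_RHT$. ∎

### C.2 Robust-UCRL: Proof of Theorem 3

Fix an episode $l$ in which (1) holds. Suppose that $\hat V_{h+1}\ge V_{h+1}^\star$. For every admissible $\phi$, (A1) and the triangle inequality give
$$\mathbb E_\phi\hat V_{h+1}+L\|\bar\phi-\mu_{P,l-1}(z)\|\ge\mathbb E_{P(z)}V_{h+1}^\star-L\|\bar P(z)-\mu_{P,l-1}(z)\|.$$
With (1), this gives $\hat Q_h\ge Q_h^\star$. By induction, $\hat V_1\ge V_1^\star$.

On the other hand, taking $\phi=P(z)$ in the infimum gives
$$\hat Q_h(z)\le\bar R(z)+\mathbb E_{P(z)}\hat V_{h+1}+2b_l(z).$$
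Telescoping along the greedy policy bounds the conditional expected regret of the episode by $2\,\mathbb E[\sum_hb_l(z_{l,h})\mid\text{past}]$.

An episode in which (1) fails costs at most $2B_RH$, and this has probability at most $1/T$. Summing over episodes, and using (2) with the Cauchy–Schwarz inequality, gives $2\Psi\sqrt T+2B_R$. ∎

## D POLYNOMIAL KERNELS

### D.1 Hardness: Proof of Theorem 4(a)

Deciding $\exists x\,\forall y\,\exists j\ \Phi(x,y,j)$ for a 3-CNF formula $\Phi$ is $\Sigma_3^p$-complete (Wrathall, 1976). By adding dummy variables, assume that each block has $k$ variables, where $k$ is a large perfect square and is at least the number $M$ of clauses.

Take $X=J=\{\pm1\}^k$. Let $G(x,y,j)$ be the fraction of satisfied clauses, and put $\rho=1-1/(6k)$.

The formula is true exactly when an open key exists. For a key $x$ that is not open, let $y_x$ be the lexicographically first $y$ for which no $j$ satisfies $\Phi$. This key is blocked, since $1-1/M\le\rho$. For an open key, put $y_x=0$.

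**The vectors.** Define the rational unit vectors
$$u_x=\frac18\Big(7,\,2,\,2,\,\frac{2x}{\sqrt k},\,\frac x{\sqrt k},\,\frac x{\sqrt k},\,\frac{x\otimes x}k\Big).$$
Expanding shows that $\langle u_x,u_{x'}\rangle=g(\delta)$, where $g(\delta)=1-\delta+\delta^2$ and $\delta\in[0,\frac14]$ is the Hamming distance divided by $4k$. For distinct keys, $g(\delta)\le1-3/(16k)\le\rho$, which gives (4).

The function $g$ decreases on $[0,\frac12]$, and
$$g(\delta_1+\delta_2)-g(\delta_1)g(\delta_2)=\delta_1\delta_2(1+\delta_1+\delta_2-\delta_1\delta_2)\ge0.$$
So the triangle inequality gives (5). Take $H=6k^2+2$, so that $\rho^{H-2}\le e^{-k}$.

**The instance is polynomial.** Restrict the states to those with $c\in\{0,1\}$, $w\in\{-1,0,1\}^k$, and each $v^t$ of the form $\lambda u_x$, where $\lambda\in[0,1]$ is an integer multiple of $(64k^2M)^{-t}$. This set is closed under the dynamics and has a membership circuit of polynomial size. Lemmas 1 and 2 still apply.

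On this set $y(w)_i=w_i^2$, so the gate is a polynomial of degree at most $6$ in $(s,a)$. The map $\langle v^t,u_x\rangle u_x$ has degree at most $5$. Thus $\bar R$ and the coordinates of $\bar P$ are polynomials of degree at most $11$, in $\mathrm{poly}(k)$ variables, with coefficients at most $\mathrm{poly}(k)$.

The RKHS norm of such a polynomial is at most $(1+m+n)^{11/2}$ times the Euclidean norm of its coefficients. So if $x_\star$ is open, the MDP with $\theta=u_{x_\star}$ is a polynomial instance of size $\mathrm{poly}(k)$. The data given to the learner can be computed from $k$ and $M$ alone.

**The reduction.** Choose $\tau=\mathrm{poly}(k)$ so large that the learner's regret guarantee is at most $\tau/2$. Simulate the learner on the gated MDP with $\theta=0$. Whenever it plays a key $x$, use the $\Sigma_2^p$ oracle to test whether $x$ is open. If it is, accept. Otherwise compute $y_x$ by prefix search with the same oracle, and continue. Reject after $\tau$ episodes.

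A false formula is never accepted. If the formula is true, consider the MDP with $\theta=u_{x_\star}$ for an open key $x_\star$. There the learner earns at least $\tau/2$ in expectation. By Lemma 2, it plays an open key with probability at least $\frac12-e^{-k}$.

Until an open key is played, this MDP and the simulation differ only in one mean reward per episode, by at most $e^{-k}$. By Pinsker's inequality, the two stopped runs are within total variation distance $\sqrt\tau e^{-k}$. The learner reads polynomially many digits of each Gaussian, and these can be sampled with exponentially small error. So the simulation accepts with probability at least $1/3$.

Hence $\Sigma_3^p\subseteq\mathrm{BPP}^{\Sigma_2^p}$. The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}=\mathrm{BPP}$ (Zachos, 1988) and the Sipser–Gács–Lautemann inclusion $\mathrm{BPP}\subseteq\Sigma_2^p$ both relativize. Applied relative to a $\Sigma_2^p$-complete set, they give $\mathrm{PH}=\Sigma_4^p$. ∎

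### D.2 An Efficient Learner: Proof of Theorem 4(b)

The kernels have rank $\mathrm{poly}(\nu)$. We use the resulting upper bounds on the information gains, so that $\Psi\le\mathrm{poly}(\nu)\ln T$. With $\mathrm{poly}(\nu,T)$ digits of precision, we can compute rational versions of $\mu_{R,l-1}$, $\mu_{P,l-1}$ and $b_l$ in polynomial time. These preserve (1) and increase $b_l$ by at most $1/T$.

Let $\mathcal F$ be the set of affine functions with gradient norm at most $L$, constant term at most $B_RH+Lm$ in absolute value, and all coefficients integer multiples of $1/((m+1)T)$. Consider sequences $f_1,\dots,f_H\in\mathcal F$ with $f_1$ constant, and put $f_{H+1}=0$. Call such a sequence *feasible* in episode $l$ if, for every $h$,
$$\forall s\ \exists a:\quad f_h(s)\le\mu_{R,l-1}(s,a)+b_l(s,a)+f_{h+1}(\mu_{P,l-1}(s,a))+2/T.\tag{9}$$
For $h=1$, only $s=s_{l,1}$ is required.

Feasibility is a $\Pi_2^p$ predicate. So prefix search with a $\Sigma_3^p$ oracle finds a feasible sequence with the largest $f_1$, if one exists. At each visited state, the learner plays the first action that witnesses (9), again found by prefix search. If no sequence is feasible, it acts arbitrarily.

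Suppose (1) holds. Round the constant $V_1^\star(s_{l,1})$ and the coefficients of $V_2^\star,\dots,V_H^\star$ toward zero. This gives members of $\mathcal F$ that are within $1/T$ of the originals on $[-1,1]^m$. By the Bellman equation and (1), they form a feasible sequence. So the chosen sequence has $f_1\ge V_1^\star(s_{l,1})-1/T$.

Each $f_{h+1}$ is affine and $L$-Lipschitz. So (1) and (9) give, at every pair $z=(s,a)$ played in period $h$,
$$f_h(s)\le\bar R(z)+\mathbb E_{P(z)}f_{h+1}+2b_l(z)+2/T.$$
Telescoping as in Appendix C.2 yields $\mathrm{Reg}(T)\le2\Psi\sqrt T+2B_R+O(1)$. ∎
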